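\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\SSD}{\textsc{Superset-Simul\-ta\-neous-Dipaths}}
\newcommand{\SSP}{\textsc{Superset-Simul\-ta\-neous-Paths}}
\newcommand{\TT}{\mathsf T}
\newcommand{\FF}{\mathsf F}

\title{Simultaneous Network Design on Minor-Closed Classes:\\ Three Approximation Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given a digraph with $m$ arcs of nonnegative cost and $k$ possibly overlapping color classes of arcs, and we seek a cheapest arc set that contains an $s$-$t$ dipath of every color. We classify the approximability of this problem on all minor-closed classes of underlying graphs, with parallel arcs allowed.

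Let $N=m+k$. If the class excludes an apex-forest, there is a randomized approximation algorithm with ratio polylogarithmic in $N$. If it excludes a series-parallel graph, there is one with ratio $2^{O(\sqrt{\log N\log\log N})}$. Both boundaries are exact unless NP has randomized quasi-polynomial-time algorithms: for every $\varepsilon>0$, the ratio $2^{(\log N)^{1/2-\varepsilon}}$ is then impossible on apex-forests, and the ratio $2^{(\log N)^{1-\varepsilon}}$ is impossible on series-parallel graphs. The results also hold for undirected graphs, and when each color has its own terminals. The algorithms come from random arc multipliers that depend only on the graph and round every unit flow between every pair of vertices.
\end{abstract}

\section{Introduction}

Several commodities that share a network can share the cost of a link only if all of them are able to use it. Kakimura, Madarasi, Matuschke, and Varga~\cite{KMMV} model this situation by the following problem, which we consider with nonnegative costs.

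\medskip
\noindent\SSD\\
\textit{Input:} a digraph $D=(V,A)$, color classes $A_1,\ldots,A_k$ whose union is $A$, distinct vertices $s,t$, and costs $c\colon A\to\mathbb Q_{\ge0}$.\\
\textit{Problem:} minimize $c(F)$ over all $F\subseteq A$ that contain an $s$-$t$ dipath inside each color class.
\medskip

The undirected version is called \SSP. In the \emph{multi-pair} versions, color $i$ has its own terminals $s_i,t_i$.

The positive results of~\cite{KMMV} restrict the colors: their number, their overlaps, or the number of multi-colored arcs. Restricting only the graph cannot lead to exact algorithms, because their reduction from \textsc{SetCover} needs just two vertices. That reduction, however, only rules out ratios below $\ln k$. We therefore ask: \emph{on which networks does the problem stay about as easy to approximate as \textsc{SetCover}, however the colors are chosen, and what happens on the other networks?}

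We answer this for minor-closed classes. As in~\cite{KMMV}, parallel arcs are allowed; they represent different kinds of links between the same two sites, and our lower bounds use them. An instance belongs to a graph class if the simple graph obtained by ignoring directions and multiplicities does. A graph is an \emph{apex-forest} if deleting one vertex leaves a forest, and it is \emph{series-parallel} if it has no $K_4$ minor. Every apex-forest is series-parallel.

Throughout, $m=|A|$ and $N=m+k$, there are no loops or isolated vertices, and $\log$ is binary. A randomized $\alpha$-approximation algorithm runs in polynomial time and returns a feasible solution whose expected cost is at most $\alpha$ times the optimum.

\subsection{Previous work}

Taking a shortest path in each color gives a $k$-approximation~\cite{KMMV}. Khodaverdian, Weitz, Wu, and Yosef~\cite{KWWY} studied the multi-pair versions as temporal Steiner problems, and showed that ratio $k-\varepsilon$ is NP-hard for fixed $k$ on general graphs. The directed problem also contains \textsc{DirectedSteinerForest}, so on general digraphs it inherits the $2^{(\log N)^{1-\varepsilon}}$ hardness of Dodis and Khanna~\cite{DK}. Without link restrictions, planarity is enough for a polylogarithmic ratio~\cite{CJplanar}.

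If the complement of each color class is regarded as a failure scenario, we obtain the bulk-robust shortest path problem of Adjiashvili, Stiller, and Zenklusen~\cite{ASZ}. The algorithms of~\cite{ASZ,CJ} for undirected graphs, and that of~\cite{Adj} for planar graphs, have ratios that grow polynomially with the largest number of edges missing from a color. We place no bound on this number.

The group Steiner problem on trees is a special case on apex-forests: give all colors to the tree arcs, and join each member of group $i$ to $t$ by a free arc of color $i$. This case has a polylogarithmic approximation threshold~\cite{GKR,HK}. We show that arbitrary colors on the same graphs make the problem much harder.

On the structural side, Dujmovi\'c, Eppstein, Joret, Morin, and Wood~\cite{DEJMW} characterized the classes that exclude an apex-forest. We borrow their approach of combining SPQR-trees with a theorem of Dang~\cite{Dang} on 3-connected graphs.

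\subsection{Our contributions}

Every minor-closed class falls into exactly one of the first three rows of Table~\ref{tab}. The first row includes outerplanar graphs, $K_{2,r}$-minor-free graphs, and graphs of bounded pathwidth. The second includes, for each $r\ge1$, the graphs with a feedback vertex set of size at most $r$. The last row refines the first: on graphs of pathwidth $p$, the best ratio is $(\log N)^{\Theta(p)}$.

\begin{table}[!ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
The class & Achievable ratio & Impossible ratio\\
\midrule
excludes an apex-forest & $(\log N)^{O(1)}$ (Thm.~\ref{thm:apex}) & $(1-\varepsilon)\ln k$ \cite{KMMV}\\
\midrule
contains all apex-forests, but & $2^{O(\sqrt{\log N\log\log N})}$ (Thm.~\ref{thm:sp}) & $2^{(\log N)^{1/2-\varepsilon}}$ (Thm.~\ref{thm:hardtree})\\
excludes a series-parallel graph & &\\
\midrule
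contains all series-parallel graphs & $k\le N$ \cite{KMMV} & $2^{(\log N)^{1-\varepsilon}}$ (Thm.~\ref{thm:hardsp})\\
\midrule\midrule
pathwidth at most $p$, for fixed $p\ge3$ & $O((\log N)^{3p+5})$ (Cor.~\ref{cor:pw}) & $(\log N)^{p-2-\varepsilon}$ (Thm.~\ref{thm:hardtree})\\
\bottomrule
\end{tabular}
\caption{Approximability of the directed, undirected, and multi-pair versions. Our algorithms are randomized, and our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. The lower bound in the first row needs a class that contains $K_2$.}
\label{tab}
\end{table}

Our main work is on the upper bounds, for which we prove a stronger statement. We draw a random multiplier $Z_e$ of small expectation for each arc $e$, without looking at costs, colors, or terminals. For any unit flow $f$ between any two vertices, the arcs with $Z_ef_e\ge1$ then contain a dipath between these vertices with probability at least $1/2$. The same multipliers are used for all colors, so the sharing of arcs in a fractional solution survives the rounding.

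This also handles the multi-pair versions directly. Their reduction to a single pair in~\cite{KMMV} would not suffice here, since it adds two vertices and may leave the class.

\section{Hardness results}

Both reductions start from \textsc{LabelCover}. An instance consists of a biregular bipartite graph with sides $U,W$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e\colon\Sigma\to\Sigma'$ for each edge $e$. A labeling $\varphi$ of $U$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies $e=vw$ if $\pi_e(\varphi(v))=\varphi(w)$. By~\cite{ALMSS,Raz,Feige}, for any $0<\delta\le1/2$, a 3SAT formula of size $n$ can be converted in time $n^{O(\log(1/\delta))}$ into an instance with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction of them.

Our building block is a variant of the set cover gadgets of Lund and Yannakakis~\cite{LY} and Feige~\cite{Feige}. A \emph{chain} is a series composition of $|U|$ bundles, where the bundle of $v\in U$ consists of parallel arcs $(v,a)$ for $a\in\Sigma$. A subset of its arcs is described by lists $\Lambda(v)\subseteq\Sigma$. For $w\in W$, let $\ell(w)$ be the average of $|\Lambda(v)|$ over the edges $vw$. By biregularity, the average of $\ell(w)$ is the average list size.

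A \emph{test of density $\rho$} consists of a uniform $w\in W$, independent uniform edges $e_1=v_1w,\ldots,e_q=v_qw$ at $w$, and an independently drawn set $\Omega\subseteq\Sigma'$ that contains each element independently with probability $\rho$. The test \emph{admits} the arc $(v,a)$ if $\pi_{e_i}(a)\in\Omega$ for every $i$ with $v_i=v$. The lists \emph{pass} if they contain an admitted arc in every bundle. If $\varphi$ satisfies all edges, then the lists $\{\varphi(v)\}$ pass whenever $\varphi(w)\in\Omega$.

For a parameter $K\ge2$, we set $q=\lceil256\ln(3K)\rceil$, $\theta=12qK^2$, and $\delta=1/(3Kq^2\theta^2)$. The \textsc{LabelCover} instance then has size $n^{O(\log K)}$.

\begin{claim}\label{cl:test}
Suppose that the formula is unsatisfiable and $1/K\le\rho\le1/2$. For any fixed lists, the probability that they pass and $\ell(w)\le4/\rho$ is at most $1/K$.
\end{claim}
\begin{proof}
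We cover this event by three events of probability at most $1/(3K)$. The first is that $\ell(w)\le4K$ and $|\Lambda(v_i)|>\theta$ for some $i$. By Markov's inequality, it has probability at most $4Kq/\theta$.

The second is that, for some $i\ne j$, the lists of $v_i$ and $v_j$ have size at most $\theta$ and the sets $\pi_{e_i}(\Lambda(v_i))$ and $\pi_{e_j}(\Lambda(v_j))$ intersect. Fix $i,j$, and let this happen with probability $\beta$. Label each $v\in U$ by a random member of its list. Independently, label each $w\in W$ by projecting a random list member along a random edge at $w$. Use arbitrary labels for empty lists. This satisfies at least a $\beta/\theta^2$ fraction of the edges in expectation. Hence the second event has probability at most $q^2\theta^2\delta$.

The third is that $\ell(w)\le4/\rho$, the $q$ projected lists are pairwise disjoint, and $\Omega$ meets all of them. Given $w$ and the edges, its probability is at most $\prod_i\big(1-(1-\rho)^{|\Lambda(v_i)|}\big)$. Given $w$ only, independence and concavity bound it by $\big(1-(1-\rho)^{4/\rho}\big)^q\le(1-2^{-8})^q\le1/(3K)$.
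\end{proof}

Say that $F$ \emph{serves} a color class if their intersection contains an $s$-$t$ dipath. Each reduction constructs an acyclic digraph with $m$ arcs, a number $y$, and a distribution on color classes. The construction has \emph{gap $\gamma$} if the following hold.
\begin{itemize}
\item If the formula is satisfiable, some set of $y$ arcs serves every possible color class.
\item Otherwise, every set of at most $\gamma y$ arcs serves a random color class with probability at most $1/2$.
\end{itemize}
To obtain an instance, draw $k=m+2$ independent color classes, delete the uncolored arcs, and set $c\equiv1$. In the unsatisfiable case, a union bound over the $2^m$ arc sets shows that, with probability at least $3/4$, there is no solution of size at most $\gamma y$. By Markov's inequality, a randomized $(\gamma/4)$-approximation algorithm therefore decides satisfiability with bounded error. In both constructions, every undirected $s$-$t$ path is a dipath, so the undirected problem needs no separate proof.

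\begin{thm}\label{thm:hardtree}
Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, neither \SSD{} nor \SSP{} has a randomized $2^{(\log N)^{1/2-\varepsilon}}$-approximation algorithm on apex-forests, even for $c\equiv1$. For each fixed $p\ge3$, the same holds for the ratio $(\log N)^{p-2-\varepsilon}$ on apex-forests of pathwidth at most $p$.
\end{thm}
\begin{proof}
For integers $h\ge1$ and $L\ge2$, put $B=L^h$, $\Delta=B^L$, and $K=8\Delta^h$. Consider the complete $\Delta$-ary tree of height $h$, whose nodes of depth $j$ are the sequences in $\{1,\ldots,\Delta\}^j$. Write $|z|$ for the depth of a node $z$.

We define a random subtree $T$. Draw $\sigma_1,\ldots,\sigma_h\in\{1,\ldots,L\}$ independently and uniformly. Then draw independent uniform sets $C_j\subseteq\{1,\ldots,\Delta\}$ of size $B^{\sigma_j}$. The nodes of $T$ of depth $j$ form the set $C_1\times\cdots\times C_j$, and their number is $Y_j=B^{\sigma_1+\cdots+\sigma_j}$.

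\begin{claim}\label{cl:tree}
Fix a number $x_z\ge0$ for each non-root node $z$, and let $\|x\|=\sum_z\Delta^{-|z|}x_z$. The probability that $T$ has a root-to-leaf path whose non-root nodes all satisfy $x_z\ge Y_{|z|}$ is at most $2\|x\|/B$.
\end{claim}
\begin{proof}
Given $\sigma$, a node $z$ belongs to $T$ with probability $Y_{|z|}\Delta^{-|z|}$. So the probability that some node of $T$ has $x_z\ge BY_{|z|}$ is at most $\|x\|/B$. If there is no such node, the path satisfies $Y_{|z|}\le x_z<BY_{|z|}$ throughout. For the path to a fixed leaf $z$, these inequalities determine $\sigma$. Hence they hold, with $z$ in $T$, with probability at most $L^{-h}x_z\Delta^{-h}$. The sum over all leaves is at most $\|x\|/B$.
\end{proof}

Replace the edge entering each node $z$ by $\Delta^{h-|z|}$ chains in series. Let $s$ be the root, and merge all leaves into $t$. The result is an apex-forest. Its pathwidth is at most $h+2$: in a depth-first traversal, use bags formed by $t$, two consecutive vertices of the current subdivided edge, and the at most $h$ tree nodes above that edge.

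To draw a color class, draw $T$, independently draw $w,e_1,\ldots,e_q$ as in a test, and draw a uniformly random map $g$ from $\Sigma'$ to the leaves of $T$. For a non-root node $z$ of $T$, let $\Omega_z$ be the set of labels that $g$ maps into the subtree of $z$. Given $T$, this defines a test of density $1/Y_{|z|}$. The color class consists of the arcs admitted by this test in the chains entering $z$, for all such $z$.

Let $y=h\Delta^h|U|$. If $\varphi$ satisfies all edges, take the arcs $(v,\varphi(v))$ in all chains. These $y$ arcs serve every color class, along the path to the leaf $g(\varphi(w))$.

Now suppose that the formula is unsatisfiable and $|F|\le By/(8h)$. Among the chains entering $z$, choose one with the fewest arcs of $F$, and let $\ell_z(w)$ refer to its lists. The vector $x^w=(\ell_z(w))_z$ satisfies
\[
\mathbb E_w\|x^w\|\le\frac{|F|}{\Delta^h|U|}\le\frac B8 .
\]
If $F$ serves the color class, then the lists pass at all non-root nodes of a root-to-leaf path of $T$. By Claim~\ref{cl:test}, the probability that they pass at some node $z$ of $T$ with $\ell_z(w)<Y_{|z|}$ is at most $2\Delta^h/K=1/4$. Otherwise, the event of Claim~\ref{cl:tree} occurs for $x^w$. This has probability at most $1/4$, since $w$ and $T$ are independent. Thus the gap is $L^h/(8h)$.

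The size and the running time of the reduction are $2^{O(Lh^2\log L\cdot\log n)}$. For the first statement, take $L=2$ and $h=\lceil\log^Cn\rceil$, so that $\log N=O(h^{2+1/C})$. For the second, take $h=p-2$ and $L=\lceil\log^Cn\rceil$, so that $\log N=O(L^{1+1/C}\log L)$. In both cases, a sufficiently large constant $C$ gives the result.
\end{proof}

On series-parallel graphs, the gadget can be substituted into itself. Kasperski and Zieli\'nski~\cite{KZ} used such a substitution to amplify the hardness of min-max shortest paths.

\begin{thm}\label{thm:hardsp}
Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, neither \SSD{} nor \SSP{} has a randomized $2^{(\log N)^{1-\varepsilon}}$-approximation algorithm on series-parallel graphs, even for $c\equiv1$.
\end{thm}
\begin{proof}
Take $K=8$. Let $D_0$ be a single arc, which belongs to every color class. To obtain $D_{i+1}$, put two chains in parallel and replace each of their arcs by a copy of $D_i$.

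To draw a color class of $D_{i+1}$, first draw an independent color class in every copy of $D_i$. Then draw $w,e_1,\ldots,e_q$ as in a test, and a uniformly random map $g\colon\Sigma'\to\{1,2\}$. Chain $j$ uses the test with $\Omega=g^{-1}(j)$, which has density $1/2$. Take the union of the classes drawn in the copies that replace admitted arcs.

Let $y_i=(2|U|)^i$. If $\varphi$ satisfies all edges, solve the copies $(v,\varphi(v))$ of both chains recursively. This gives $y_{i+1}$ arcs that serve every color class, through chain $g(\varphi(w))$.

In the unsatisfiable case, we show by induction that any $F$ serves a random color class of $D_i$ with probability at most $|F|/(2^iy_i)$. This is clear for $i=0$. In $D_{i+1}$, let $F_j$ be the part of $F$ in chain $j$. The copies in this chain whose own color class is served by $F$ define random lists. Their average size $\ell_j$ satisfies $\mathbb E\,\ell_j\le|F_j|/(2^iy_i|U|)$.

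Fix these lists. If $\ell_j<1$, some list is empty, and they cannot pass. Otherwise, by Markov's inequality and Claim~\ref{cl:test}, they pass with probability at most $\ell_j/8+1/8\le\ell_j/4$. Summing over both chains and taking expectations gives the bound $|F|/(2^{i+1}y_{i+1})$.

Hence $D_h$ has gap $2^{h-1}$ and size $n^{O(h)}$. It remains to take $h=\lceil\log^Cn\rceil$ for a sufficiently large constant $C$.
\end{proof}

\section{Tractable cases}

For disjoint vertex sets $S,T$, an $S$-$T$ dipath starts in $S$, ends in $T$, and has no inner vertex in $S\cup T$. A \emph{unit $S$-$T$ flow} $f$ is a probability distribution on such dipaths. The \emph{load} $f_e$ is the probability that the arc $e$ is used, and the \emph{support} is the digraph formed by the arcs of positive load. We use two operations repeatedly. Conditioning on an event of probability $\lambda$ and passing to subpaths gives a unit flow with loads at most $f/\lambda$. Canceling cycles and decomposing again gives a unit flow with acyclic support and no larger loads.

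Let $Z$ be a nonnegative random vector indexed by the arcs. An arc $e$ is \emph{open} for $Z$ and $f$ if $Z_ef_e\ge1$. We say that $Z$ \emph{rounds} $f$ if the open arcs contain an $S$-$T$ dipath with probability at least $1/2$. In that case, the sum $Z^{[\tau]}$ of $\tau$ independent copies of $Z$ fails to open such a dipath with probability at most $2^{-\tau}$. The \emph{mean} of $Z$ is $\max_e\mathbb E Z_e$. We call $Z$ \emph{universal} if it rounds every unit flow between every two vertices. A vector defined on some of the arcs is extended by zeros.

\begin{thm}\label{thm:lp}
Suppose that a universal vector of mean at most $\alpha$ can be sampled in polynomial time. Then the multi-pair version of \SSD{} has a randomized $(\alpha\lceil\log2k\rceil+1)$-approximation algorithm.
\end{thm}
\begin{proof}
By linear programming, find a cheapest vector $x\ge0$ that bounds the loads of a unit $s_i$-$t_i$ flow inside $A_i$, for every $i$. Its cost is at most the optimum. Let $Z$ be the sum of $\lceil\log2k\rceil$ independent universal vectors, and take all arcs with $Z_ex_e\ge1$. By Markov's inequality, $e$ is taken with probability at most $\alpha\lceil\log2k\rceil x_e$. Each color is left unserved with probability at most $1/(2k)$. For each unserved color, add a shortest dipath of that color, which costs at most the optimum.
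\end{proof}

For undirected instances, replace each edge by two opposite arcs. This loses a factor of at most $2$ and preserves the graph class. So it remains to construct universal vectors.

Our source of randomness is the variable $\xi(M)=\lceil4M/u\rceil$, where $M\ge2$ and $u$ is uniform in $\{1,\ldots,4M\}$. It is at most $4M$, its expectation is $O(\log M)$, and $\Pr[\xi(M)\lambda\ge1]\ge\lambda-1/(4M)$ for $0\le\lambda\le1$. Consequently, for at most $M$ nonnegative numbers $\lambda_i$ with sum $1$, independent copies $\xi_i$ satisfy
\begin{equation}\label{eq:xi}
\Pr[\xi_i\lambda_i\ge1\text{ for some }i]\ge1-e^{-3/4}>1/2 .
\end{equation}

\subsection{Bounded pathwidth}

Consider a digraph whose arcs are distinct \emph{positions} in $\{1,\ldots,M\}$. Let $I_v$ be the smallest interval that contains all arcs at the vertex $v$. A vertex set $W$ has \emph{width} at most $w$ if each position lies in $I_v$ for at most $w$ vertices $v\in W$. It \emph{covers} the positions in $\bigcup_{v\in W}I_v$. The intervals of adjacent vertices meet, so the positions covered by a path form an interval.

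The next vector depends only on $M$ and $w$, not on the digraph. The induction lowers the width by deleting paths, as is done for metric embeddings in~\cite{AFGN}. Here the deleted paths must first be opened.

\begin{thm}\label{thm:line}
Fix $w\ge0$. For every $M\ge2$, one can sample in time polynomial in $M$ a vector $X_w$ on $\{1,\ldots,M\}$, of mean $O(\log^{3w+1}M)$, with the following property. It rounds every unit $S$-$T$ flow in every digraph on these positions in which the set $W$ of vertices outside $S\cup T$ has width at most $w$.
\end{thm}
\begin{proof}
We may assume that $M$ is a power of two. For $w=0$, all $S$-$T$ dipaths are single arcs. By~\eqref{eq:xi}, independent copies of $\xi(M)$ suffice.

Let $w\ge1$ and $\tau=\lceil\log(8(M+2)^2)\rceil$. Draw an independent copy $\xi_J$ of $\xi(2M)$ for each of the $2M-1$ dyadic intervals $J$, and put $Y_e=\sum_{J\ni e}\xi_J$. Independently, draw two copies $X',X''$ of $X_{w-1}^{[\tau]}$. A \emph{trial} is the vector with entries $6wY_e(X'_e+X''_e)$, and $X_w$ is the sum of two independent trials. The mean grows by a factor of $O(\log^3M)$, and the sampling time stays polynomial. It suffices to show that a trial succeeds with probability at least $3/8$.

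Fix a unit flow $f$. The \emph{span} of a path is the smallest interval that contains its arcs. Classify the paths of $f$ by the smallest dyadic interval $J$ that contains their span, and let $\lambda_J$ be the probability of class $J$. By~\eqref{eq:xi}, with probability at least $1/2$, some $J$ has $\xi_J\lambda_J\ge1$. Fix such an outcome, and let $g$ be $f$ conditioned on class $J$. Then $g_e\le Y_ef_e$ for all $e$. We show that the trial now succeeds with probability at least $3/4$.

If $|J|=1$, then $g$ uses a single arc, which $X'$ opens except with probability $2^{-\tau}$. Otherwise, every path of $g$ has arcs in both halves of $J$. Its span $[l,r]$ contains the last position $o$ of the left half, and is covered by its inner vertices. Let $l^*$ be smallest with $\Pr[l\le l^*]\ge1/3$, and let $r^*$ be largest with $\Pr[r\ge r^*]\ge1/3$. Then the span is contained in $[l^*,r^*]$ with probability at least $1/3$.

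\begin{claim}\label{cl:cover}
Let $[i,j]$ be $[l^*,o]$ or $[o,r^*]$. Except with probability $2M\cdot2^{-\tau}$, there is a dipath inside $W$ that covers $[i,j]$ and whose arcs satisfy $6wX'_eg_e\ge1$.
\end{claim}
\begin{proof}
Let $W_i$ and $W_j$ be the sets of vertices of $W$ that cover $i$ and $j$, respectively. If they meet, a single vertex is the required dipath, so suppose that they are disjoint.

With probability at least $1/3$, a path of $g$ visits both sets. Take a shortest subpath between them. Its arc at $W_i$ precedes $j$, and its arc at $W_j$ follows $i$. Its inner vertices, if there are any, cover an interval that contains all its arcs and avoids $i$ and $j$. Hence all its arcs lie in $[i,j]$. Keeping the more likely direction and canceling cycles, we obtain a unit $S'$-$T'$ flow $g'\le6g$, where $\{S',T'\}=\{W_i,W_j\}$. Its support is acyclic, has its vertices in $W$, and has its arcs in $[i,j]$.

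Call a vertex \emph{busy} if $g'$ visits it with probability at least $1/w$. Every path of $g'$ covers $[i,j]$, so the busy vertices cover $[i,j]$, and one of them lies in $S'$. In the support of $g'$, the remaining vertices therefore have width at most $w-1$.

For a busy vertex $v\notin T'$, condition on visiting $v$, and follow the path from $v$ to the next vertex that is busy or in $T'$. This gives a unit flow with loads at most $wg'$, to which the induction hypothesis applies. There are at most $2M$ such flows, so except with the stated probability, $X'$ opens a dipath for each of them. Start at a busy vertex of $S'$ and concatenate these dipaths. Since the support is acyclic, we reach $T'$.
\end{proof}

Fix $X'$ and the two dipaths $Q_1,Q_2$ given by Claim~\ref{cl:cover}. Put $O=S\cup T\cup V(Q_1)\cup V(Q_2)$. Call a set $R\subseteq O\setminus T$ a \emph{candidate} if it is the union of $S$ and a possibly empty suffix of each $Q_i$. There are at most $(M+2)^2$ candidates.

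Fix a candidate $R$, and condition $g$ on having its span in $[l^*,r^*]$. Each path contains an $R$-$(O\setminus R)$ dipath, and these form a unit flow with loads at most $3g$. In its support, the vertices outside $O$ have width at most $w-1$, because $Q_1$ and $Q_2$ cover $[l^*,r^*]$. So $X''$ opens a dipath from $R$ to $O\setminus R$, except with probability $2^{-\tau}$.

The total failure probability is at most $(4M+(M+2)^2)2^{-\tau}\le1/4$. Suppose that nothing fails. All dipaths found above are open for the trial and $f$. If $T$ were not reachable from $S$ along open arcs, the reachable vertices of $O$ would form a candidate that no open dipath leaves for the rest of $O$. This is a contradiction.
\end{proof}

For fixed $p$, a path decomposition of width at most $p$ can be found in polynomial time if one exists~\cite{Bod}. Assign each arc to a bag that contains its ends, and sort the arcs by their bags. Then the whole vertex set has width at most $p+1$, and Theorems~\ref{thm:lp} and~\ref{thm:line} give the following.

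\begin{cor}\label{cor:pw}
For fixed $p$, the multi-pair versions of both problems have a randomized $O(\log^{3p+4}(2m)\cdot\log2k)$-approximation algorithm on graphs of pathwidth at most $p$.
\end{cor}

\subsection{Excluding an apex-forest}

For graphs with two ordered terminals, a \emph{rooted minor} is a minor in which the branch set of each terminal contains the corresponding terminal of the host graph.

We define graphs $\TT_0,\TT_1,\ldots$ whose terminals are called the root and the apex. The graph $\TT_0$ is a single edge. For even $i$, we obtain $\TT_{i+1}$ from $\TT_i$ by joining a new root to the old one. For odd $i$, the graph $\TT_{i+1}$ is the parallel composition of two copies of $\TT_i$. Thus $\TT_{2d}$ is the complete binary tree of height $d$, with an apex joined to its leaves.

We use two known facts. Every apex-forest is a minor of some $\TT_{2d}$~\cite[Lemma~12]{DEJMW}. The 3-connected graphs that exclude a fixed apex-forest as a minor have bounded pathwidth; see~\cite{Dang} and~\cite[Corollary~13]{DEJMW}.

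\begin{thm}\label{thm:apex}
For every minor-closed class that excludes an apex-forest, a universal vector of mean $(\log2m)^{O(1)}$ can be sampled in polynomial time. Hence the multi-pair versions of both problems have a randomized $\big((\log2m)^{O(1)}\log2k\big)$-approximation algorithm on this class.
\end{thm}
\begin{proof}
Let $G$ be the undirected multigraph of $D$; we identify its edges with the arcs. Fix $d$ such that the class excludes $\TT_{2d}$. A unit flow between two vertices splits at cut vertices into at most $m$ unit flows inside blocks. At the cost of $\lceil\log2m\rceil$ repetitions, we may therefore assume that $G$ is a block with at least two edges.

Add an auxiliary edge $e_0$ parallel to an edge of $G$, and compute the SPQR-tree of $G+e_0$ with reference edge $e_0$~\cite{HT,DT}. It is a rooted tree with the following properties.
\begin{itemize}
\item Its leaves are the edges of $G$, and every inner node has at least two children.
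\item The edges below a node $\nu$ form a connected graph $G_\nu$ with two \emph{poles}. The other vertices of $G_\nu$ are its \emph{interior} vertices, and they meet no edge outside $G_\nu$.
\item The \emph{skeleton} of an inner node $\nu$ has one edge between the poles of each child, and one between the poles of $\nu$. It is a minor of $G+e_0$. It is a simple cycle, a simple 3-connected graph, or a set of parallel edges. In the last case, $\nu$ is a \emph{parallel node}, and none of its children is a parallel node.
\end{itemize}
All skeletons have pathwidth at most some constant $p$, and we fix path decompositions of this width.

As in~\cite{ST}, mark one child of each inner node with the most leaves below it as \emph{heavy}, and call the other children \emph{light}. Each root-to-leaf path has at most $\log m$ light nodes. Let $\prec$ be a preorder traversal of the inner nodes that visits heavy children first. Give each non-root node two positions, one for each direction between its poles. Sort these positions by the parent in the order $\prec$, and then by a bag of the parent's skeleton that contains both poles.

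Let $\Pi$ be a subtree consisting of inner nodes. Its \emph{fringe} is the set of nodes outside $\Pi$ whose parent is in $\Pi$. The digraph $H(\Pi)$ has two opposite arcs between the poles of each fringe node, placed at the positions of that node. We call $\Pi$ \emph{thin} if its light nodes lie on at most two root-to-leaf paths.

\begin{claim}\label{cl:thin}
If $\Pi$ is thin, then the vertex set of $H(\Pi)$ has width at most $p+9$. This remains true after contracting arcs and deleting loops.
\end{claim}
\begin{proof}
Fix a position. Let $e$ be the last arc of $H(\Pi)$ at or before it, and let $\kappa$ be the parent of the fringe node of $e$. A vertex $v$ that covers the position has arcs $e_1\le e\le e_2$, with corresponding parents $\kappa_1\preceq\kappa\preceq\kappa_2$. If all three parents agree, then $v$ lies in the bag assigned to $e$. If $\kappa_1\prec\kappa=\kappa_2$, then $v$ meets edges inside and outside $G_\kappa$, so it is a pole of $\kappa$.

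If $\kappa\prec\kappa_2$, let $\phi$ be the highest ancestor of $\kappa_2$, possibly $\kappa_2$ itself, with $\kappa\prec\phi$. For the same reason, $v$ is a pole of $\phi$. The possible nodes $\phi$ belong to $\Pi$, come after $\kappa$, and have a parent that does not come after $\kappa$. None of them is an ancestor of another, so at most two are light. A heavy one directly follows its parent, so it must be the heavy child of $\kappa$. Altogether, there are at most $(p+1)+2+6$ choices for $v$.

When an arc is contracted, the interval of the new vertex lies in the union of the intervals of its two ends. So the width does not grow.
\end{proof}

For a node $\nu$ with poles $u,v$, let $\mu(\nu;u,v)$ be the largest $i$ such that $\TT_i$ is a rooted minor of $G_\nu$ with root $u$ and apex $v$. Define the \emph{rank} $\mu(\nu)=\mu(\nu;u,v)+\mu(\nu;v,u)$. It is less than $4d$, and it can be computed in polynomial time by rooted minor testing~\cite{RS13}. Any two edges of a skeleton lie on a common cycle, so the rank of a child is at most that of its parent.

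The \emph{core} of a parallel node $\nu$ is $\{\nu\}$. The core of any other inner node $\nu$ is the subtree formed by $\nu$ and its inner descendants of rank $\mu(\nu)$. A core can be deep and highly branched, but a minimal cut meets only one branch of it.

\begin{claim}\label{cl:split}
Let $\nu$ be an inner node with poles $a,b$. Let $(S,T)$ be a partition of $V(G_\nu)$ into connected sets with $a\in S$ and $b\in T$. Call a node \emph{split} if its poles lie on different sides. Then the split nodes of the core of $\nu$ form a downward path that starts at $\nu$.
\end{claim}
\begin{proof}
If both poles of a descendant $\gamma$ of $\nu$ lie on one side, then all of $G_\gamma$ does, since the other side is connected and contains $a$ or $b$. Thus the parent of a split proper descendant of $\nu$ is split. It remains to exclude two split core nodes $\nu_1,\nu_2$ of which neither is an ancestor of the other. If they exist, then $\nu$ is not a parallel node. Let $a_i\in S$ and $b_i\in T$ be the poles of $\nu_i$.

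Delete the edges and the interior vertices of $G_{\nu_1}$ and $G_{\nu_2}$. What remains of $S$ is still connected, since its part in $G_{\nu_i}$ was attached only at $a_i$. The same holds for $T$. Contracting these two remainders shows that the parallel composition of $G_{\nu_1}$ and $G_{\nu_2}$ is a rooted minor of $G_\nu$. As the three ranks are equal, it follows that
\[
\mu(\nu;a,b)=\mu(\nu_1;a_1,b_1)=\mu(\nu_2;a_2,b_2).
\]
Call this number $j$. If $j$ were odd, the parallel composition would give $\TT_{j+1}$, so $j$ is even. If $a_1\ne a$, then an $a$-$a_1$ path and a $b$-$b_1$ path in the two remainders would again give $\TT_{j+1}$. Hence $a_1=a$, and by symmetry $b_1=b$. The child of $\nu$ on the way to $\nu_1$ then also has the poles $a,b$. This is impossible, since the skeleton of $\nu$ is simple.
\end{proof}

We next describe how vectors are combined. Let $\tau=\lceil\log6m\rceil$ and $X=X_{p+9}^{[\tau]}$. For a non-root node $\gamma$, let $\bar X_\gamma$ be the sum of the entries of $X$ at its two positions. Suppose that for each node $\gamma$ in a set $\Gamma$, we have a vector $Z_\gamma$ that rounds every unit flow in $G_\gamma$ between its poles. Using independent samples, define
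\[
Z(\Gamma)=\sum_{\gamma\in\Gamma}\bar X_\gamma\,Z_\gamma^{[\tau]} .
\]

Let $\Pi$ be a subtree with top node $\nu$ whose fringe is contained in $\Gamma$. Let $f$ be a unit $a$-$b$ flow in $G_\nu$, where neither $a$ nor $b$ is an interior vertex of a fringe node. Each path of $f$ crosses the graph of a fringe node at most once, from pole to pole. So $f$ induces a unit flow in $H(\Pi)$, in which the load $\lambda$ of an arc is the probability of the corresponding crossing.

If $\lambda>0$, these crossings form a unit flow in $G_\gamma$ with loads at most $f/\lambda$. If the arc is open for $X$, then $\bar X_\gamma\ge1/\lambda$. So any dipath that $Z_\gamma^{[\tau]}$ opens for the crossing flow is open for $Z(\Gamma)$ and $f$. Since $H(\Pi)$ has at most $2m$ arcs, the following holds except with probability $2m\cdot2^{-\tau}$:
\begin{equation}\label{eq:lift}
\text{for each arc $uv$ of $H(\Pi)$ that is open for $X$, some $u$-$v$ dipath is open for $Z(\Gamma)$ and $f$.}
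\end{equation}

\begin{claim}\label{cl:poles}
For every node $\nu$, one can sample in polynomial time a vector $Z_\nu$ of mean $(\log2m)^{O(1)}$ that rounds every unit flow in $G_\nu$ between its poles.
\end{claim}
\begin{proof}
For a leaf, take $Z_\nu=1$. For an inner node, take $Z_\nu=Z(\Gamma)$, where $\Gamma$ is the fringe of its core. Give level $0$ to the leaves, level $2\mu(\nu)+2$ to the parallel nodes, and level $2\mu(\nu)+1$ to the other nodes. The nodes of $\Gamma$ have smaller level than $\nu$, and their graphs are edge-disjoint. So the recursion has depth at most $8d$, and each step multiplies the mean by $(\log2m)^{O(1)}$. The sampling time is polynomial for the same reason.

Fix a unit flow $f$ from the pole $a$ to the pole $b$. For a core node $\kappa$, let $\Pi_\kappa$ be the path from $\nu$ to $\kappa$. Obtain $H_\kappa$ from $H(\Pi_\kappa)$ by contracting the arcs of those fringe nodes that belong to the core. All remaining arcs belong to nodes of $\Gamma$. Unless $a$ and $b$ are merged, the induced flow gives a unit $a$-$b$ flow in $H_\kappa$ with no larger loads. By Claim~\ref{cl:thin} and Theorem~\ref{thm:line}, the vector $X$ opens an $a$-$b$ dipath in every such $H_\kappa$, except with probability $m2^{-\tau}$. With probability at least $1/2$, this happens and~\eqref{eq:lift} holds for the core.

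Suppose that, nevertheless, $b$ lies outside the set $R$ of vertices reachable from $a$ along arcs open for $Z_\nu$ and $f$. Let $T$ be the vertex set of the component of $G_\nu-R$ that contains $b$, and let $S$ be its complement. Both sets are connected, and no open arc goes from $S$ to $T$. By Claim~\ref{cl:split}, the split core nodes form a path $\Pi_\kappa$. So $H_\kappa$ merges only vertices on the same side, and its open $a$-$b$ dipath has an arc from $S$ to $T$. This contradicts~\eqref{eq:lift}.
\end{proof}

Finally, let $\Gamma$ consist of all light nodes and all leaves. Every edge lies below at most $1+\log m$ of them, so $Z(\Gamma)$ has mean $(\log2m)^{O(1)}$. We show that it is universal.

Given a unit $a$-$b$ flow, choose an edge at $a$ and an edge at $b$. Let $\Pi$ be the smallest set that contains all inner ancestors of these two leaves and is closed under taking inner heavy children. Then $\Pi$ is a thin subtree whose fringe is contained in $\Gamma$, and neither $a$ nor $b$ is an interior vertex of a fringe node. By Claim~\ref{cl:thin}, Theorem~\ref{thm:line}, and~\eqref{eq:lift}, there is an open $a$-$b$ dipath, except with probability $(2m+1)2^{-\tau}\le1/2$.
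\end{proof}

\subsection{Excluding a series-parallel graph}

In this case, the only structure we use is bounded treewidth. We find the excluded minor inside any flow on which the rounding gets stuck.

Let $\FF_0$ be a single edge, with its ends as terminals. Let $\FF_{r+1}$ consist of two copies of $\FF_r$, composed in series for even $r$ and in parallel for odd $r$. If two graphs are rooted minors of $\FF_r$, then their series and parallel compositions are rooted minors of $\FF_{r+2}$. Every series-parallel graph is a subgraph of a graph built from edges by such compositions, so it is a minor of some $\FF_r$.

\begin{thm}\label{thm:sp}
For every minor-closed class that excludes a series-parallel graph, a universal vector of mean $2^{O(\sqrt{\log m\log\log m})}$ can be sampled in polynomial time. Hence the multi-pair versions of both problems have a randomized $\big(2^{O(\sqrt{\log m\log\log m})}\log2k\big)$-approximation algorithm on this class.
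\end{thm}
\begin{proof}
We may assume that $m\ge4$. The class excludes a planar graph, so it has bounded treewidth~\cite{RS5}. Compute a binary tree decomposition of depth $O(\log m)$ whose bags have size at most a constant $w$~\cite{BH}. Assign each arc to a bag that contains its ends. Below each bag, attach a balanced binary tree whose leaves are the arcs assigned to it, and discard the nodes with no arcs below them.

Put $d=\lceil\sqrt{\log m\log\log m}\rceil$, and keep only every $d$-th level and the leaves. We obtain a tree of height $h=O(\log m/d)$ in which each node has at most $\Delta=3^d$ children. The set of arcs below a node is a \emph{cluster}. For each cluster, at most $w$ vertices meet arcs both inside and outside it.

A \emph{network on the cluster $C$} is a unit flow $f$ between two terminals $s,t$ whose support $H$ satisfies three conditions:
\begin{itemize}
\item $H$ is acyclic;
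\item the arcs of $H$ are distinct elements of $C$;
\item for each cluster, at most $w$ vertices of $H$ other than $s,t$ meet arcs both inside and outside it.
\end{itemize}
We do not require $H$ to be a subgraph of $D$, because we will merge vertices into terminals. The \emph{order} of the network is the largest $r$ such that $\FF_r$ is a rooted minor of $H$, with directions ignored. Write $H[a,b]$ for the union of all $a$-$b$ dipaths. By acyclicity, a dipath ending at $a$ and a dipath starting at $b$ are disjoint and meet $H[a,b]$ only at $a$ and $b$. So every rooted minor of $H[a,b]$ is a rooted minor of $H$.

After canceling cycles, any unit flow between two vertices of $D$ is a network of bounded order on the root cluster. It therefore suffices to construct, for each $r$ and $C$, a vector $Z_{r,C}$ that rounds every network on $C$ of order at most $r$. For a leaf $C$, take $Z_{r,C}=1$. For $r=0$, all paths are single arcs, and independent copies of $\xi(m)$ suffice. In the remaining cases, we use $Z_{r-1,C}$ and the vectors $Z_{r,C'}$ for the children $C'$ of $C$.

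Put $\omega=w+2$ and $\tau=\lceil\log(4\Delta\omega^2)\rceil$. The \emph{junctions} of a network on $C$ are $s$, $t$, and the vertices that meet arcs of two different children. The arcs of one child meet at most $\omega$ junctions. The junctions cut each path into \emph{segments}, each of which lies in one child. The \emph{link} of a segment is the triple $(C',a,b)$ formed by its child and its two ends. There are at most $\omega^2$ links for each child.

\begin{claim}\label{cl:series}
For even $r\ge2$, we can take for $Z_{r,C}$ the sum of two independent copies of
\[
\omega^2\sum_{C'}\xi_{C'}Z_{r,C'}^{[\tau]}+4\Delta\omega^2Z_{r-1,C}^{[\tau]},
\]
where each $\xi_{C'}$ is a copy of $\xi(\Delta)$ and all samples are independent.
\end{claim}
\begin{proof}
Fix a network of order at most $r$. Let $S$ consist of $s$ and all vertices $v$ such that $\FF_r$ is not a rooted minor of $H[s,v]$. If $t\in S$, the last summand suffices, so assume that $t\notin S$. The set $S$ is closed under taking predecessors, so every path leaves it exactly once. For $v\notin S\cup\{t\}$, the graph $H[v,t]$ has no rooted $\FF_r$ minor. Indeed, it shares only $v$ with $H[s,v]$, and two such minors would give $\FF_{r+1}$.

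Let $\lambda_{C'}$ be the probability that the arc leaving $S$ lies in $C'$. By~\eqref{eq:xi}, with probability at least $1/2$, some child has $\xi_{C'}\lambda_{C'}\ge1$. In that case, there is a link $(C',a,b)$ such that the segment containing this arc has this link with probability
\[
\lambda\ge\frac1{\omega^2\xi_{C'}}\ge\frac1{4\Delta\omega^2}.
\]
Note that $a\in S$ and $b\notin S$. Condition on this event and cut the paths at $a$ and $b$. The middle parts form a network on $C'$ of order at most $r$. The initial parts and the final parts, unless they are trivial, form networks on $C$ of order at most $r-1$. All loads are at most $f/\lambda$. So the displayed vector opens a dipath in all three, except with probability $3\cdot2^{-\tau}\le1/4$. One copy thus succeeds with probability at least $3/8$, and two copies suffice.
\end{proof}

\begin{claim}\label{cl:parallel}
For odd $r$, we can take, with independent samples,
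\[
Z_{r,C}=16\omega^2\sum_{C'}Z_{r,C'}^{[\tau]}+4\Delta\omega^3Z_{r-1,C}^{[\Delta\omega\tau]} .
\]
\end{claim}
\begin{proof}
Fix a network of order at most $r$. We collect open dipaths in two stages.

Call a link \emph{large} if a random path has a segment with this link with probability at least $1/(16\omega^2)$. The other links, and their segments, are \emph{small}. The segments with a given large link form a network of order at most $r$ on a child. In the first stage, we use the first summand to collect one open dipath in each of these networks. We call these dipaths \emph{tracks}. For a path $P$ of $f$, let $P^*$ be obtained by replacing each segment that has a large link by the corresponding track. Since $H$ is acyclic, $P^*$ is a dipath.

The second stage proceeds in rounds. Let $R$ be the set of vertices reachable from $s$ along the arcs collected so far, and suppose that $t\notin R$. Call a track \emph{live} if its last vertex is outside $R$. A live track is disjoint from $R$.

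For a path $P$, let $x$ be the last vertex of $P^*$ in $R$. The next arc has not been collected, so it belongs to a small segment. Let $C'$ be the child of this segment and $b$ its last vertex. Let $z$ be the first vertex of $P^*$ after $x$ that equals $b$ or lies on a live track. If $z=b$, let $Q$ be the one-vertex path $b$. Otherwise, let $Q$ be a live track through $z$; it lies in $C'$, because $z$ is not a junction. The \emph{type} of $P$ is $(C',b,Q)$.

There are at most $2\Delta\omega^3$ types. Call a type \emph{frequent} if its probability is at least $1/(4\Delta\omega^3)$. The frequent types have total probability at least $1/2$.

For each frequent type, take the subpaths $P^*[x,z]$, which are also subpaths of $P$. Merge their first vertices into one terminal and their last vertices into another. This gives a network on $C'$ with loads at most $4\Delta\omega^3f$. Its non-terminal vertices are not junctions, and they avoid $R$ and all live tracks.

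If one of these networks has order at most $r-1$, we use $\tau$ fresh samples of $Z_{r-1,C}$ from the second summand to collect an open dipath from $R$ to $Q$. The last vertex of $Q$ is a junction outside $R$, and it now becomes reachable. So there are at most $\Delta\omega$ rounds. The probability of a failure in either stage is at most $(\Delta\omega^2+\Delta\omega)2^{-\tau}\le1/2$.

It remains to show that such a network always exists. Suppose instead that the networks of all frequent types have order at least $r$. Draw two independent paths $P_1,P_2$ from $f$, with types $(C_i,b_i,Q_i)$. Both types are frequent with probability at least $1/4$. The probability that $P_1$ has a small segment in $C_2$ is at most $\omega^2/(16\omega^2)=1/16$, and the same holds with the indices exchanged. So we can fix $P_1,P_2$ of frequent types such that neither has a small segment in the child of the other. In particular, $C_1\ne C_2$. Let $I_1,I_2$ be the sets of non-terminal vertices of their two networks. These sets are disjoint, and all arcs of $H$ at a vertex of $I_i$ lie in $C_i$.

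Among the paths of the same type as $P_i$, choose one whose vertex $z=z_i$ is latest on $Q_i$. Let $L_i$ follow the small segment of this path from $z_i$ to $b_i$, and then follow $P_i^*$ from $b_i$ to $t$. We check that $L_i$ avoids $R\cup I_1\cup I_2$.
\begin{itemize}
\item It avoids $R$, since both of its parts come after the last visit to $R$ of the respective path.
\item It avoids $I_i$, since every vertex of $I_i$ has a nontrivial dipath to $z_i$ and $H$ is acyclic.
\item It avoids $I_{3-i}$, since its first part lies in $C_i$, and its second part consists of live tracks and small segments outside $C_{3-i}$.
\end{itemize}
Hence $Q_1\cup L_1\cup Q_2\cup L_2$ is connected, contains $t$, and avoids $R\cup I_1\cup I_2$. Contract it to $t$, and contract the connected set $R$ to $s$. The two networks now lie in parallel between $s$ and $t$. So $\FF_{r+1}$ is a rooted minor of $H$, which is a contradiction.
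\end{proof}

Let $\alpha(r,j)$ be the largest mean of $Z_{r,C}$ over the clusters of height at most $j$. Claims~\ref{cl:series} and~\ref{cl:parallel} give
\[
\alpha(r,j)\le O(\log\Delta)\,\alpha(r,j-1)+O(\Delta^3)\,\alpha(r-1,j),
\]
with $\alpha(r,0)=1$ and $\alpha(0,j)=O(\log m)$. For bounded $r$, it follows that
\[
\alpha(r,h)\le(\log\Delta)^{O(h)}\,\Delta^{O(1)}\log m=2^{O(\sqrt{\log m\log\log m})}.
\]
The number of sampling operations per arc satisfies a recurrence of the same form, so the sampling time is polynomial.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AFGN} I.~Abraham, A.~Filtser, A.~Gupta, and O.~Neiman. Metric embedding via shortest path decompositions. In \emph{STOC}, 2018.

\bibitem{Adj} D.~Adjiashvili. Non-uniform robust network design in planar graphs. arXiv:1504.05009, 2015.

\bibitem{ASZ} D.~Adjiashvili, S.~Stiller, and R.~Zenklusen. Bulk-robust combinatorial optimization. \emph{Math. Program.}, 149, 2015.

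\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6), 1996.

\bibitem{BH} H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. \emph{SIAM J. Comput.}, 27(6), 1998.

\bibitem{CJ} C.~Chekuri and R.~Jain. Approximation algorithms for network design in non-uniform fault models. arXiv:2403.15547, 2024.

\bibitem{CJplanar} C.~Chekuri and R.~Jain. A polylogarithmic approximation for directed Steiner forest in planar digraphs. In \emph{SODA}, 2025.

\bibitem{Dang} T.~N. Dang. \emph{Minors of graphs of large path-width}. PhD thesis, Georgia Institute of Technology, 2018.

\bibitem{DT} G.~Di Battista and R.~Tamassia. On-line maintenance of triconnected components with SPQR-trees. \emph{Algorithmica}, 15(4), 1996.

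\bibitem{DK} Y.~Dodis and S.~Khanna. Designing networks with bounded pairwise distance. In \emph{STOC}, 1999.

\bibitem{DEJMW} V.~Dujmovi\'c, D.~Eppstein, G.~Joret, P.~Morin, and D.~R. Wood. Minor-closed graph classes with bounded layered pathwidth. \emph{SIAM J. Discrete Math.}, 34(3), 2020. Statement numbers refer to arXiv:1810.08314.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem{GKR} N.~Garg, G.~Konjevod, and R.~Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{J. Algorithms}, 37(1), 2000.

\bibitem{HK} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{STOC}, 2003.

\bibitem{HT} J.~E. Hopcroft and R.~E. Tarjan. Dividing a graph into triconnected components. \emph{SIAM J. Comput.}, 2(3), 1973.

\bibitem{KMMV} N.~Kakimura, P.~Madarasi, J.~Matuschke, and K.~Varga. Simultaneous network design with restricted link usage. arXiv preprint, July 2025.

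\bibitem{KZ} A.~Kasperski and P.~Zieli\'nski. On the approximability of minmax (regret) network optimization problems. \emph{Inform. Process. Lett.}, 109(5), 2009.

\bibitem{KWWY} A.~Khodaverdian, B.~Weitz, J.~Wu, and N.~Yosef. Steiner network problems on temporal graphs. arXiv:1609.04918, 2016.

\bibitem{LY} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 41(5), 1994.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem{RS5} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41(1), 1986.

\bibitem{RS13} N.~Robertson and P.~D. Seymour. Graph minors. XIII. The disjoint paths problem. \emph{J. Combin. Theory Ser. B}, 63(1), 1995.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 26(3), 1983.

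\end{thebibliography}

\end{document}
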